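# ON THE TOLERANCE OF MULTI-STEP NEWTON-TYPE METHODS TO INEXACT DERIVATIVES AND NONDIFFERENTIABLE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for $F(x)+G(x)=0$ have two defects: the relative error $\mu$ of the operator that replaces $F'$, and the relative Lipschitz constant $N$ of $G$. The usual contraction argument requires $2\mu+N<1$. We show that methods making several steps with one operator, with suitable fixed coefficients, converge in every Banach space for all $\mu,N<1$, provided the initial residual is small. For Hilbert spaces and affine $F$ we find the optimal worst-case rate per step of such methods, which is an elliptic modulus. In the same setting, with $\mu=N$ and arbitrary approximations of $F'$, the supremum $N_s$ of the values tolerated by $s$ steps with fixed coefficients satisfies $1-N_s\sim\pi^4/(8\log^2 s)$.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25, 30C20.

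*Key words and phrases*: multi-step Newton-type method, nondifferentiable operator, semilocal convergence, optimal rate, divided difference, conformal mapping.

**1. Introduction.** Let $F$ be a Fréchet-differentiable operator and $G$ a Lipschitz continuous one, both mapping a convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a Banach space $\mathcal Y$. We seek a solution $x^\star$ of

$$H(x):=F(x)+G(x)=0.\tag{1.1}$$

Argyros and Hilout [3] studied the two-step Newton-type method (TSNTM)

$$z_n=x_n-\alpha A_n^{-1}H(x_n),\qquad x_{n+1}=x_n-A_n^{-1}\bigl(\beta H(x_n)+\gamma H(z_n)\bigr).$$

It combines an operator $A_n$ that only approximates $F'(x_n)$, a term $G$ that is not differentiated, and three free coefficients. In [3], as in [2] and [6], the coefficients are introduced for the sake of order and efficiency index. Here we put them to another use.

Let $\mu$ bound $\|F'(x_0)^{-1}(A_n-F'(x_n))\|$, and let $N$ be a Lipschitz constant of $F'(x_0)^{-1}G$. (In [3] the constants are scaled by $A_0^{-1}$ instead.) Consider first the *model case*, in which $F$ is affine and $\mathcal D=\mathcal X$. Then $A_n$ is invertible if $\mu<1$, and (1.1) is solvable if $N<1$. However, the plain step $x\mapsto x-A_n^{-1}H(x)$ can multiply the error by $(\mu+N)/(1-\mu)$, as it does for $F(x)=x$, $G(x)=Nx$, $A_n=1-\mu$. Analyses such as [3], [4], which need this step to be contractive, therefore cover all such problems only if

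$$2\mu+N<1.\tag{1.2}$$

For the choice $A_n=F'(x_n)+[x_{n-1},x_n;G]$ of [3, Application 4.9] we have $\mu=N$, and (1.2) becomes $N<1/3$.

*Can the free coefficients close the gap between* (1.2) *and the conditions $\mu<1$, $N<1$? If two steps are too few, how many are needed, and how fast is the best method?*

To answer this, we consider the multi-step Newton-type method (MSNTM)

$$z_0=x_n,\qquad z_i=x_n-A_n^{-1}\sum_{j<i}a_{ij}H(z_j)\quad(1\le i\le s),\qquad x_{n+1}=z_s,$$

with real coefficients $a_{ij}$. For $s=2$ this is exactly (TSNTM). No linear system with $F'$ is solved; if such systems can be solved, one has $\mu=0$ and Zinčenko's method [18] is available. Our results are as follows.

- For all $\mu,N<1$ there are coefficients, depending only on $\mu$ and $N$, for which (MSNTM) converges in every Banach space once the initial residual is small enough (Theorems 2.3 and 2.4).
- In the model case in Hilbert spaces, the best worst-case error factor for $s$ steps lies between $\rho^s$ and $C_0(2s+1)\rho^s$, where $\rho=\rho(\mu,N)<1$ is given in Lemma 2.1. The lower bound also holds for adaptive coefficients (Theorems 2.2 and 3.2).
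- In the same setting, let $\mu=N$, and let $N_s$ be the supremum of the $N$ for which some fixed $s$-step method always converges. Then (Theorem 3.3 and Proposition 4.2)
$$N_1=\frac1{\sqrt2},\qquad \sqrt3-1\le N_2\le\frac34,\qquad 1-N_s\sim\frac{\pi^4}{8\log^2s}\quad(s\to\infty).$$

The closest earlier results are these. In Hilbert spaces, $A_n^{-1}H$ is strongly monotone when $\mu^2+N^2<1$, so Zarantonello's damping [17] applies. Methods for nonmonotone equations [1], [13] go somewhat further, but for $\mu=N$ their hypotheses are guaranteed at most for $N<3/4$ (Remark 4.3). For secant-type methods applied to nondifferentiable operators, see [9].

Our Hilbert space method is an Euler method in the sense of Niethammer and Varga [12], who treated linear systems. Gutknecht, Niethammer and Varga [8] proved local convergence of such methods for differentiable maps. The main new point here is that the best rate for linear problems is still attained, globally, when $G$ is merely Lipschitz. The proof adapts the robust performance test of control theory [5]; for control arguments in the analysis of algorithms, see [11], [14]. The Banach space method is a nested form of the method of continuity, an idea used for monotone equations by Gaponenko [7].

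Section 2 contains the convergence theorems and Section 3 the lower bounds. Section 4 returns to (TSNTM) and to divided differences. The formula for $\rho$ is derived in the appendix.

**2. Semilocal convergence analysis of (MSNTM).** Let $\mu,N\in(0,1)$. The method does not change when $H$ and $A_n$ are multiplied on the left by $F'(x_0)^{-1}$. The model case is therefore described by the class $\mathcal P_{\mathcal X}(\mu,N)$ of pairs $(A,H)$ with

$$A=I+B,\quad B\in\mathcal L(\mathcal X),\quad\|B\|\le\mu,\qquad H=I+g,\quad g:\mathcal X\to\mathcal X,\quad \operatorname{Lip}g\le N.$$

Such an $H$ has exactly one zero $x^\star$. We write $\Phi=A^{-1}H$.

A method *tolerates* $(\mu,N)$ in $\mathcal X$ if $x_n\to x^\star$ for every $x_0$, whenever $(A_n,H)\in\mathcal P_{\mathcal X}(\mu,N)$ for all $n$.

The set

$$\mathcal O=\{w\in\mathbb C:\ \mu|1-w|+N|w|<1\}$$

is bounded, convex and symmetric about the real axis, and it contains $[0,1]$. Let $\varphi(\zeta)=\sum_{i\ge1}\varphi_i\zeta^i$ be the conformal map of the unit disc onto $\mathcal O$ with $\varphi_1>0$. By symmetry all $\varphi_i$ are real. Define $\rho=\rho(\mu,N)\in(0,1)$ by

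$$\varphi(\rho)=1.$$

We denote by $\mathcal K(k)$ the complete elliptic integral of the first kind with modulus $k$, and by AGM the arithmetic-geometric mean.

LEMMA 2.1. *Set $a=\sqrt{1-\mu^2}$, $b=\sqrt{1-N^2}$ and*

$$\xi=\operatorname{AGM}(a,b)\int_0^1\frac{dt}{\sqrt{(1-a^2t^2)(1-b^2t^2)}}.$$

*Then $\rho$ is the elliptic modulus with nome $e^{-2\xi}$, that is,*

$$\frac\pi2\,\frac{\mathcal K(\sqrt{1-\rho^2})}{\mathcal K(\rho)}=\xi.\tag{2.1}$$

*If $\mu=N$, then $\cosh\xi=1/N$. Moreover,*

$$\log(1/\rho)\sim8e^{-\pi^2/(2\xi)}\qquad(\xi\to0).\tag{2.2}$$

The proof is in the appendix. Now set $t_i=\varphi_i\rho^i$ and define

$$y_j=z_j-A^{-1}H(z_j),\qquad z_k=z_0+\sum_{j=0}^{k-1}t_{k-j}(y_j-z_0)\quad(k\ge1).\tag{2.3}$$

By induction on $k$, the first $s$ steps of (2.3) form a method (MSNTM) whose coefficients depend only on $\mu$ and $N$.

THEOREM 2.2. *Let $\mathcal X$ be a Hilbert space and $(A,H)\in\mathcal P_{\mathcal X}(\mu,N)$. Then for every $z_0\in\mathcal X$ and $k\ge0$ the points* (2.3) *satisfy*

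$$\|z_k-x^\star\|\le C_0(2k+1)\rho^k\|z_0-x^\star\|,\qquad C_0=\frac{11}{N(1-\mu)^2\sqrt{1-\rho^2}}.\tag{2.4}$$

*Proof.* Write $e_j=z_j-x^\star$ and $H(z_j)=e_j+w_j$, so that

$$\|w_j\|\le N\|e_j\|,\qquad A(y_j-x^\star)=Be_j-w_j.$$

By (2.3),

$$Ae_k=\Bigl(1-\sum_{i=1}^kt_i\Bigr)Ae_0+\sum_{j<k}t_{k-j}(Be_j-w_j).\tag{2.5}$$

We pass to the complexification of $\mathcal X$, which preserves the norms of linear operators. The functions

$$T(\zeta)=\varphi(\rho\zeta),\qquad S=1-T,\qquad Q=(I+SB)^{-1}$$

are analytic for $|\zeta|<1/\rho$. There we have $\mu|S|+N|T|<1$ and $\|Q\|\le1/(1-\mu|S|)$. Also $S(1)=0$.

For the formal power series $E=\sum e_j\zeta^j$ and $W=\sum w_j\zeta^j$, identity (2.5) reads $(I+SB)E=(1-\zeta)^{-1}SAe_0-TW$. Hence

$$E=V-TQW,\qquad V(\zeta)=\frac{S(\zeta)Q(\zeta)Ae_0}{1-\zeta}.\tag{2.6}$$

The case $k=0$ of (2.4) is trivial. Fix $k\ge1$ and set

$$\tau=\frac k{k+1},\qquad\delta=(1-\mu)\frac{1-\tau}{1+\tau}=\frac{1-\mu}{2k+1}.$$

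For a formal series $U=\sum u_j\zeta^j$ define

$$|U|_k=\Bigl(\sum_{j=0}^k(\tau/\rho)^{2j}\|u_j\|^2\Bigr)^{1/2}.$$

We estimate the two terms of (2.6) in this seminorm.

If $|\omega_1|=|\omega_2|=1$, the function $1-\operatorname{Re}(\mu\omega_1(1-\varphi)+N\omega_2\varphi)$ is positive and harmonic in the unit disc, and is at least $1-\mu$ at the origin. By Harnack's inequality it is at least $\delta$ for $|\zeta|\le\tau$. As $\omega_1,\omega_2$ are arbitrary, $\mu|S|+N|T|\le1-\delta$ for $|\zeta|\le\tau/\rho$. On this disc, therefore,

$$N\|TQ\|\le\frac{N|T|}{1-\mu|S|}\le1-\delta.$$

The coefficients of $TQW$ up to degree $k$ do not change if $W$ is truncated at degree $k$. Parseval's identity on the circle $|\zeta|=\tau/\rho$ then gives

$$|TQW|_k\le\frac{1-\delta}N|W|_k\le(1-\delta)|E|_k.\tag{2.7}$$

Next, $|T|\ge|S|-1$ gives $|S|\le(1+N)/(\mu+N)$. Thus for $|\zeta|<1/\rho$,

$$\|SQAe_0\|\le\frac{|S|(1+\mu)}{1-\mu|S|}\|e_0\|\le D,\qquad D:=\frac{4\|e_0\|}{N(1-\mu)}.$$

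The function $SQAe_0$ vanishes at $\zeta=1$. By the Schwarz–Pick lemma its norm is at most $D\rho|1-\zeta|/|1-\rho^2\zeta|$. So $V$ is analytic, $\|V(\zeta)\|\le D/|1-\rho^2\zeta|$, and Parseval's identity yields

$$|V|_k\le\frac D{\sqrt{1-\rho^2}}.\tag{2.8}$$

From (2.6)–(2.8) we obtain

$$(\tau/\rho)^k\|e_k\|\le|E|_k\le\frac D{\delta\sqrt{1-\rho^2}}.$$

Since $4\tau^{-k}<4e<11$, this implies (2.4). ∎

Parseval's identity is not available in a general Banach space, and there we use a different method.

THEOREM 2.3. *Let $\nu=\max\{\mu,N\}$ and $m=\lceil5(\mu+N)/(1-\nu)\rceil$. There is a method (MSNTM) with $s=2^{m+1}-2$, and coefficients depending only on $m$, such that*

$$\|z_s-x^\star\|\le\tfrac14\|z_0-x^\star\|$$

*for every Banach space $\mathcal X$, every $(A,H)\in\mathcal P_{\mathcal X}(\mu,N)$ and every $z_0\in\mathcal X$.*

*Proof.* Let $\Phi_k=(1-k/m)I+(k/m)\Phi$ for $0\le k\le m$. The map $A\Phi_k-I=(1-k/m)B+(k/m)g$ is $\nu$-Lipschitz. Hence $A\Phi_k$ is a bijection whose inverse has Lipschitz constant at most $1/(1-\nu)$.

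Set $P_0(x,v)=v$. For $k\ge1$, let $P_k(x,v)$ be obtained from $x$ by applying twice the map

$$u\mapsto u'=P_{k-1}\bigl(u,\ v+(u-\Phi(u))/m\bigr).\tag{2.9}$$

We claim that

$$\|P_k(x,v)-\Phi_k^{-1}(v)\|\le\tfrac14\|x-\Phi_k^{-1}(v)\|\qquad(x,v\in\mathcal X).\tag{2.10}$$

This is clear for $k=0$. Assume it for $k-1$, and set

$$\Psi(u)=\Phi_{k-1}^{-1}\bigl(v+(u-\Phi(u))/m\bigr)=(A\Phi_{k-1})^{-1}\bigl(Av+(Bu-g(u))/m\bigr).$$

The map $\Psi$ fixes $\bar u=\Phi_k^{-1}(v)$, and $\operatorname{Lip}\Psi\le(\mu+N)/(m(1-\nu))\le1/5$. Therefore

$$\|u'-\bar u\|\le\tfrac14\|u-\Psi(u)\|+\|\Psi(u)-\bar u\|\le\bigl(\tfrac14\cdot\tfrac65+\tfrac15\bigr)\|u-\bar u\|=\tfrac12\|u-\bar u\|.$$

Two applications give (2.10).

The method returns $P_m(z_0,0)$, and $\Phi_m^{-1}(0)=x^\star$. The number $s_k$ of evaluations of $\Phi$ in $P_k$ satisfies $s_0=0$ and $s_k=2(s_{k-1}+1)$, so $s_m=2^{m+1}-2$.

Finally, consider the calls $P_k(x,v)$ in the order in which they occur. By (2.9) and induction, both $x-z_0$ and $v-(1-k/m)z_0$ are linear combinations of values of $\Phi$ already computed, with coefficients depending only on $m$. So is the output minus $z_0$. Hence the method has the form (MSNTM). ∎

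We now allow $F$ to be nonlinear. Fix $\bar\mu,\bar N\in(0,1)$ and a method that satisfies, on $\mathcal P_{\mathcal X}(\bar\mu,\bar N)$,

$$\|z_s-x^\star\|\le q\|z_0-x^\star\|,\qquad\|z_i-x^\star\|\le C\|z_0-x^\star\|\quad(0\le i\le s),\tag{2.11}$$

with $q<1$. Theorem 2.3 provides such a method, and so does Theorem 2.2 in a Hilbert space if $s$ is large. A constant $C$ depending only on $\bar\mu$, $\bar N$ and the coefficients always exists, because $\|\Phi(z)\|\le\frac{1+\bar N}{1-\bar\mu}\|z-x^\star\|$. We write $\overline U(x_0,r)$ for the closed ball.

THEOREM 2.4. *Assume* (2.11). *Let $J=F'(x_0)$ have a bounded inverse. Suppose that for some $\eta>0$ and $L,M,\mu,N\ge0$, and all $x,y\in\mathcal D$,*

$$\|J^{-1}H(x_0)\|\le\eta,\qquad\|J^{-1}(F'(x)-J)\|\le L\|x-x_0\|,$$
$$\|J^{-1}(G(x)-G(y))\|\le N\|x-y\|,$$

*and that whenever $x_n\in\mathcal D$, the operator $A_n$ is chosen with*

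$$\|J^{-1}(A_n-F'(x_n))\|\le\mu+M\|x_n-x_0\|.$$

*For some $\varepsilon>0$ set $r=(1+C)\eta/(1-\bar N)$ and $R=(1+1/\varepsilon)r$, and assume*

$$\overline U(x_0,R)\subseteq\mathcal D,\qquad\mu+(L+M)R\le\bar\mu,\qquad(1+\varepsilon)(N+LR)\le\bar N.\tag{2.12}$$

*Then (MSNTM) is well defined, and all its points lie in $\overline U(x_0,r)$. Equation* (1.1) *has exactly one solution $x^\star$ in $\overline U(x_0,R)$, and*

$$\|x_n-x^\star\|\le\frac{q^n\eta}{1-\bar N}\qquad(n\ge0).\tag{2.13}$$

*Proof.* We may take $x_0=0$ and $J=I$. Then $g=H-I$ has Lipschitz constant $N+LR<1$ on $\overline U(0,R)$, which gives uniqueness.

Define $\Pi(x)=x$ for $\|x\|\le r$, and $\Pi(x)=(1+\varepsilon)x/(1+\varepsilon\|x\|/r)$ for $\|x\|\ge r$. Then $\Pi$ maps $\mathcal X$ into $\overline U(0,R)$. If $r\le\|y\|\le\|x\|$, $u=\varepsilon\|x\|/r$ and $v=\varepsilon\|y\|/r$, then

$$\|\Pi(x)-\Pi(y)\|\le\frac{(1+\varepsilon)(1+2v)}{(1+u)(1+v)}\|x-y\|\le(1+\varepsilon)\|x-y\|.$$

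If only one of the two points lies in $\overline U(0,r)$, we split the segment between them at the sphere of radius $r$. Thus $\operatorname{Lip}\Pi\le1+\varepsilon$.

It follows that $\operatorname{Lip}(g\circ\Pi)\le\bar N$. The map $\widetilde H=I+g\circ\Pi$ equals $H$ on $\overline U(0,r)$. Its zero $x^\star$ satisfies $\|x^\star\|\le\eta/(1-\bar N)\le r$, so it solves (1.1), and (2.13) holds for $n=0$.

Assume (2.13) for some $n$. Then $\|x_n\|\le r$, and $\|A_n-I\|\le\bar\mu$ by (2.12). By (2.11), the points $z_i$ computed from $x_n$ with $(A_n,\widetilde H)$ have norm at most $r$. They are therefore the points computed with $(A_n,H)$, and (2.11) gives (2.13) for $n+1$. ∎

REMARK 2.5. (a) Given $\mu,N<1$, choose $\bar\mu\in(\mu,1)$, $\bar N\in(N,1)$ and $\varepsilon$ with $(1+\varepsilon)N<\bar N$. The inequalities in (2.12) then hold as soon as $(L+M)\eta$ is below a positive number that does not depend on the space or the equation.

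(b) Let $\mathcal X$ be a Hilbert space and $\mu,N\in(0,1)$. By Lemma 2.1, $\rho$ is continuous. For sufficiently small $\eta$, the factor $q^{1/s}$ per evaluation can therefore be brought arbitrarily close to $\rho(\mu,N)$.

**3. Lower bounds for (MSNTM) in Hilbert spaces.** Again let $\mu,N\in(0,1)$. The set

$$\Lambda=\Lambda(\mu,N)=\{\lambda\in\mathbb C:\ |\lambda-1|\le N+\mu|\lambda|\}$$

is compact and does not contain $0$. For $\lambda\in\Lambda$ put

$$b_\lambda=-\frac{\mu|\lambda|}\lambda\cdot\frac{\lambda-1}{N+\mu|\lambda|},\qquad c_\lambda=\frac{N(\lambda-1)}{N+\mu|\lambda|}.$$

Then $|b_\lambda|\le\mu$, $|c_\lambda|\le N$ and $1+c_\lambda=\lambda(1+b_\lambda)$. On the Euclidean plane $\mathbb C$, the pair $A=1+b_\lambda$, $H(x)=(1+c_\lambda)x$ thus belongs to $\mathcal P_{\mathbb C}(\mu,N)$ and has $\Phi(x)=\lambda x$.

On this problem (MSNTM) gives $x_{n+1}=p(\lambda)x_n$, where $p$ is a real polynomial of degree at most $s$, determined by the coefficients, with $p(0)=1$. So if the method tolerates $(\mu,N)$ in the plane, then

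$$|p(\lambda)|<1\qquad(\lambda\in\Lambda).\tag{3.1}$$

The map $\varphi$ extends continuously to the unit circle $\mathbb T$, which it maps onto $\partial\mathcal O$. Hence $\lambda(\zeta)=1-1/\varphi(\zeta)$ lies in $\Lambda$ for $\zeta\in\mathbb T$. Let $\mathfrak m$ be the harmonic measure on $\mathbb T$ for the point $\rho$. We need the following form of the Bernstein–Walsh lemma [15].

LEMMA 3.1. *If $p$ is a polynomial of degree at most $k$ with $p(0)=1$, then*

$$\rho^{2k}\le\int_{\mathbb T}|p(\lambda(\zeta))|^2\,d\mathfrak m(\zeta)\le\max_\Lambda|p|^2.$$

*Proof.* The function $f(\zeta)=\zeta^kp(\lambda(\zeta))$ is analytic in the disc and continuous on its closure. Since $\lambda(\rho)=0$, we have $f(\rho)=\rho^k$. The first inequality follows because $|f|^2$ is subharmonic, and the second because $\mathfrak m(\mathbb T)=1$. ∎

THEOREM 3.2. *There are a Hilbert space $\mathcal X$, a pair $(A,H)\in\mathcal P_{\mathcal X}(\mu,N)$ and a point $z_0\ne x^\star$ such that every sequence with*

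$$z_k\in z_0+\operatorname{span}\{A^{-1}H(z_j):j<k\}\qquad(k\ge1)$$

*satisfies $\|z_k-x^\star\|\ge\rho^k\|z_0-x^\star\|$ for all $k$.*

*Proof.* Regard the complex space $L^2(\mathfrak m)$ as a real Hilbert space. Let $A$ and $H$ be multiplication by $1+b_{\lambda(\zeta)}$ and $1+c_{\lambda(\zeta)}$, and let $z_0\equiv1$. Then $x^\star=0$. By induction, $z_k=p_k(\lambda(\cdot))$ with $\deg p_k\le k$ and $p_k(0)=1$. Now apply Lemma 3.1. ∎

So the rate in Theorem 2.2 cannot be improved, even by line searches or Anderson acceleration applied to $A^{-1}H$.

This does not yet tell us how many steps are needed for mere convergence, since a short method might converge very slowly. Let $s(N)$ be the least $s$ for which some method (MSNTM) tolerates $(N,N)$ in all Hilbert spaces. This function is nondecreasing, and $N_s=\sup\{N:s(N)\le s\}$.

THEOREM 3.3. *As $N\to1$,*

$$\log s(N)=\frac{\pi^2}{2\sqrt{1-N^2}}+O\Bigl(\log\frac1{1-N}\Bigr).\tag{3.2}$$

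*Consequently, $1-N_s\sim\pi^4/(8\log^2s)$ as $s\to\infty$.*

*Proof.* Write $N=1/\cosh\xi$ and $\omega=\omega(\xi)=\log(1/\rho(N,N))$. As $\xi\to0$, we have $1-N\sim\xi^2/2$ and $1/\xi=(1-N^2)^{-1/2}+O(\xi)$.

*Upper bound.* By (2.2), the constant in (2.4) satisfies $C_0=O(\xi^{-4}\omega^{-1/2})=O(1/\omega)$. For $s=\lceil3\omega^{-1}\log(1/\omega)\rceil$ we get

$$C_0(2s+1)\rho^s=O(\omega\log(1/\omega))\to0.$$

For small $\xi$, the first $s$ steps of (2.3) therefore form a method that tolerates $(N,N)$. By (2.2),

$$\log s(N)\le\frac{\pi^2}{2\xi}+O\Bigl(\log\frac1\xi\Bigr).$$

*Lower bound.* The function $\ell(\zeta)=((1+\zeta)/(1-\zeta))^2$ maps the unit disc onto $\mathbb C\setminus(-\infty,0]$, a set containing $\Lambda(N,N)$. Also

$$\frac{|\ell(\zeta)-1|}{1+|\ell(\zeta)|}=\frac{2|\zeta|}{1+|\zeta|^2}.$$

Hence $\Lambda(N,N)$ is the image under $\ell$ of the disc $|\zeta|\le e^{-\xi}$.

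Let an $s$-step method tolerate $(N,N)$, and let $p$ be its polynomial. By (3.1), the function

$$h(\zeta)=\frac{1-p(\ell(\zeta))}{1-p(1)}$$

has positive real part for $|\zeta|\le e^{-\xi}$, and $h(0)=1$. Put $t=e^{-\xi^2}$. The Schwarz lemma gives

$$\Bigl|h(\zeta)-\frac{1+t^2}{1-t^2}\Bigr|\le\frac{2t}{1-t^2}\qquad(|\zeta|\le te^{-\xi}).$$

Consider the polynomial

$$\tilde p=1-\frac{1-t^2}{1+t^2}\cdot\frac{1-p}{1-p(1)}.$$

It has degree at most $s$, and $\tilde p(0)=1$. With $N'=1/\cosh(\xi+\xi^2)$, it satisfies

$$|\tilde p|\le\frac{2t}{1+t^2}=\frac1{\cosh(\xi^2)}\qquad\text{on }\Lambda(N',N').$$

Lemma 3.1 for the constants $(N',N')$ now yields

$$s\,\omega(\xi+\xi^2)\ge\log\cosh(\xi^2)\sim\xi^4/2.$$

Since $1/(\xi+\xi^2)\ge1/\xi-1$, it follows from (2.2) that

$$\log s\ge\frac{\pi^2}{2\xi}-4\log\frac1\xi-O(1).$$

This proves (3.2). As $s(N)$ is nondecreasing, inversion gives $\sqrt{1-N_s^2}\sim\pi^2/(2\log s)$, which is the last assertion. ∎

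**4. Special cases and applications**

APPLICATION 4.1 ($s=2$). The polynomial of (TSNTM) is

$$p(\lambda)=1-(\beta+\gamma)\lambda+\alpha\gamma\lambda^2.$$

The third-order coefficients of Ezquerro and Hernández [6] are $\gamma=1/\alpha^2$ and $\beta=(\alpha^2+\alpha-1)/\alpha^2$, with $0<\alpha\le1$. They give $p(\lambda)=1-\lambda(1+\alpha-\lambda)/\alpha$. By (3.1) at $\lambda=(1+N)/(1-\mu)$, they can tolerate $(\mu,N)$ only if $(\mu+N)/(1-\mu)<\alpha$. This is at least as restrictive as (1.2). Other coefficients do much better, but cannot close the gap.

PROPOSITION 4.2. *We have $N_1=1/\sqrt2$ and $\sqrt3-1\le N_2\le3/4$.*

*Proof.* Let $\mathcal X$ be a Hilbert space, let $\mu=N$, and set

$$\kappa=\frac{1+N}{1-N},\qquad\sigma=\frac{2N^2-1}{2(1-N^2)}.$$

Both $\Phi$ and $\Phi^{-1}$ are $\kappa$-Lipschitz. For $u=z-x^\star$ and $f=\Phi(z)$, the equation $Af=H(z)$ gives $\|u-f\|\le N(\|u\|+\|f\|)$. Squaring, and then minimizing over $\|u\|$, we obtain

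$$2\langle u,f\rangle\ge(1-N^2)(\|u\|^2+\|f\|^2)-2N^2\|u\|\,\|f\|\ge-2\sigma\|f\|^2.\tag{4.1}$$

If $N<1/\sqrt2$, then $\sigma<0$ and

$$\|u+\sigma f\|^2\le\|u\|^2-\sigma^2\|f\|^2\le(1-\sigma^2/\kappa^2)\|u\|^2.$$

So one damped step suffices. If $N\ge1/\sqrt2$, then $i\in\Lambda$, and (3.1) fails there when $\deg p\le1$. Hence $N_1=1/\sqrt2$.

The inequality $N<\sqrt3-1$ is equivalent to $2\sigma<1/\kappa$. In this case we use the extragradient argument of [13]. Choose $\max\{0,2\sigma\}<\alpha<1/\kappa$, $\beta=0$ and $\gamma=\alpha/2-\sigma$. For $z=x-\alpha\Phi(x)$ we have $\|\Phi(z)-\Phi(x)\|\le\alpha\kappa\|\Phi(x)\|$, so

$$2\langle\Phi(x),\Phi(z)\rangle\ge\|\Phi(z)\|^2,\qquad\|\Phi(z)\|\ge\frac{1-\alpha\kappa}\kappa\|x-x^\star\|.$$

With (4.1), the first inequality gives $\langle x-x^\star,\Phi(z)\rangle\ge\gamma\|\Phi(z)\|^2$. Therefore

$$\|x-\gamma\Phi(z)-x^\star\|^2\le\Bigl(1-\frac{\gamma^2(1-\alpha\kappa)^2}{\kappa^2}\Bigr)\|x-x^\star\|^2,$$

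and $N_2\ge\sqrt3-1$.

Finally, let $N\ge3/4$. Then $\Lambda$ contains $1$ and $7$. It also contains a point $\lambda_0$ with $|\lambda_0|=0.8$ and $\operatorname{Re}\lambda_0=-0.09$, since $|\lambda_0-1|^2=1.82<1.35^2$. Here $\operatorname{Re}\lambda_0^2=-0.6238$. If $p(\lambda)=1-a\lambda-b\lambda^2$ satisfied (3.1), then $\operatorname{Re}(1-p)$ would be positive at these three points, that is,

$$a+b>0,\qquad a+7b>0,\qquad a+\frac{0.6238}{0.09}\,b<0.$$

This is impossible, because $1<0.6238/0.09<7$. ∎

REMARK 4.3. Inequality (4.1) is known as the weak Minty condition. The weakest convergence hypothesis based on it that we know is $\sigma\kappa<1$, due to Alacaoglu, Kim and Wright [1]. With the constants above it reads $N<3/4$, whereas Theorems 2.2 and 2.3 cover every $N<1$.

APPLICATION 4.4 (divided differences). Let $x_{-1}\in\mathcal D$ and

$$A_n=F'(x_n)+[x_{n-1},x_n;G],$$

where $[x,y;G](x-y)=G(x)-G(y)$ and $\|F'(x_0)^{-1}[x,y;G]\|\le N<1$ on $\mathcal D\times\mathcal D$. Theorem 2.4 applies with $\mu=N$ and $M=0$. For small $\eta$, a suitable method (MSNTM) thus converges in the whole range $N<1$ of Zinčenko's method, and in every Banach space.

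Fast local convergence can be kept as well. Repeat the scheme with the same $A_n$ until $q(\bar\mu+\bar N)/(1-\bar\mu)<1$. Then finish with one plain step $x_{n+1}=z-A_n^{-1}H(z)$ from the point $z$ reached. The new method again satisfies (2.11), with other constants. If $H$ is differentiable at $x^\star$ and $A_n\to H'(x^\star)$, then

$$x_{n+1}-x^\star=A_n^{-1}\bigl(A_n(z-x^\star)-H(z)\bigr)=o(\|x_n-x^\star\|).$$

As long as $A_n$ is not updated, the rate $\rho(N,N)$ remains optimal in Hilbert spaces for divided differences as defined above. Indeed, in Theorem 3.2 add one coordinate on which $A$ and $H$ act as the identity, and let $x_{-1}$ differ from $x_0=z_0$ in that coordinate only. Then $A-I$ is a divided difference of $G=H-I$ at these two points. In contrast, the negative parts of Theorem 3.3 and Proposition 4.2 use the same $A_n$ for all $n$, and we do not claim them for updated divided differences.

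EXAMPLE 4.5. For $\mu=N$, the nome in Lemma 2.1 is $(1-\sqrt{1-N^2})/(1+\sqrt{1-N^2})$. The table compares the worst-case factor of the plain step with the optimal rate, for the model case in Hilbert spaces.

| $N$ | $1/3$ | $1/2$ | $3/5$ | $3/4$ | $4/5$ | $9/10$ |
|---|---|---|---|---|---|---|
| $2N/(1-N)$ | 1 | 2 | 3 | 6 | 8 | 18 |
| $\rho(N,N)$ | .6132 | .8279 | .9143 | .9840 | .9935 | .9998 |

**Appendix**

*Proof of Lemma 2.1.* We assign the modulus $\xi$ to the annulus $1<|z|<e^\xi$. The unit disc slit along $[0,\rho]$ is Grötzsch's ring, whose modulus is the left side of (2.1) [10, Chapter II]. The function $\varphi$ maps it onto $\mathcal O\setminus[0,1]$. So we must show that this last ring has modulus $\xi$.

The map $w\mapsto1-w$ exchanges $\mu$ and $N$, so we may assume $\mu\le N$. We use the classical parametrization of Cartesian ovals by elliptic functions; for the formulas below see [16, Chapter XXII].

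Let $k'=b/a$ and $k=\sqrt{1-k'^2}$. Define $y$ by

$$2y=\int_0^a\frac{dx}{\sqrt{(1-x^2)(1-k'^2x^2)}}=a\int_0^1\frac{dt}{\sqrt{(1-a^2t^2)(1-b^2t^2)}}.$$

Then $0<2y<\mathcal K(k')$, $\operatorname{cn}(2y,k')=\mu$ and $\operatorname{dn}(2y,k')=N$. Jacobi's imaginary transformation gives

$$\operatorname{cn}(2iy,k)=1/\mu,\qquad\operatorname{dn}(2iy,k)=N/\mu.\tag{A.1}$$

The function $w=\operatorname{sn}^2(u,k)$ maps the cylinder $\{0<\operatorname{Im}u<\mathcal K(k')\}/2\mathcal K(k)\mathbb Z$ conformally onto $\mathbb C\setminus([0,1]\cup[k^{-2},\infty))$, and the real axis corresponds to $[0,1]$. If $k=0$, then $w=\sin^2u$, the cylinder is infinite and the second slit is absent.

In the addition formula

$$\operatorname{cn}(u-v)=\operatorname{cn}u\operatorname{cn}v+\operatorname{sn}u\operatorname{sn}v\operatorname{dn}(u-v)$$

take $\operatorname{Im}u=y$ and $v=\bar u$. By (A.1) it becomes $1=\mu|1-w|+N|w|$. The circle $\operatorname{Im}u=y$ is thus mapped onto a Jordan curve contained in $\partial\mathcal O$, hence onto $\partial\mathcal O$.

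So $\mathcal O\setminus[0,1]$ is conformally a cylinder of height $y$ and circumference $2\mathcal K(k)$, and its modulus is $\pi y/\mathcal K(k)$. By Gauss's formula $\mathcal K(k)=\pi a/(2\operatorname{AGM}(a,b))$, this equals $\xi$. That proves (2.1).

If $\mu=N$, then $\xi=\operatorname{artanh}b$, so $\cosh\xi=1/N$.

Finally, let $\xi\to0$, so that $\rho'=\sqrt{1-\rho^2}\to0$. We have $\mathcal K(\rho')=\pi/2+O(\rho'^2)$ and $\mathcal K(\rho)=\log(4/\rho')+o(1)$. Hence (2.1) gives $\pi^2/(4\xi)=\log(4/\rho')+o(1)$. Since $\log(1/\rho)\sim\rho'^2/2$, we obtain (2.2). ∎

**Conclusion.** With enough steps and suitable fixed coefficients, the joint restriction (1.2) can be replaced by the separate conditions $\mu<1$ and $N<1$, in every Banach space and for small initial residuals. Two steps are not enough for this. For the model case in Hilbert spaces we determined the optimal rate and, for $\mu=N$, the asymptotics of the logarithm of the number of steps required. The exact value of $N_2$ and the optimal rate in general Banach spaces remain open. For $\mu=N$, our Banach space method uses $\exp(O((1-N)^{-1}))$ steps, while the lower bound of Theorem 3.3 has exponent of order $(1-N)^{-1/2}$.
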